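# FIRST-ORDER DESCRIPTIONS AS TYPED FEATURE STRUCTURES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In King's semantics, whether a typed feature structure is true of an object depends only on the morph of the object. I ask which first-order descriptions share this property, and how deep into a morph they can see. For a finite signature, and with only finite interpretations admitted, I show that they are, up to equivalence, the Boolean combinations of path equations and species assignments. Those that also persist as information grows are the finite disjunctions of resolved feature structures. The worst-case path length needed at quantifier rank $r$ is bounded, is $\Theta(2^r)$, or is a tower of twos of height $r\pm O(1)$, according as the greatest number of recursive attributes at a species is zero, one, or more.

## 1. INTRODUCTION

Some descriptions can be checked by looking only inside the object described. To check 'its subject is its topic', one follows two attributes and compares the results. To check 'it is the subject of something', one must search the rest of the world. [King 1994] gathers all that can be learnt by following attributes from an object into the *morph* of the object, and shows that a feature structure consults nothing else. A first-order description may quantify over the whole world and yet have a truth value that depends only on the morph. Can its quantifiers then be traded for paths, and how long must the paths be? I answer both questions for every finite signature, over finite interpretations and also over arbitrary ones.

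Over arbitrary structures, the first question belongs to the classical theory of generated substructures (see [Feferman 1968], [Areces et al. 2001] and, for partial functions, [Bogaerts et al. 2024]). Over finite relational structures, the classical characterisation fails (see [Bogaerts et al. 2024] and [van Benthem et al. 2026]). The finite versions known to me assume more. [Abramsky and Marsden 2021] assumes a bound on the depth in advance. [Rosen 1997] and [Otto 2004] assume invariance under bisimulation, which excludes path equations, and the optimal depth is then $2^r-1$. Theorem 11 shows that neither assumption is needed when attributes are functions. It also carries a theorem of [Bogaerts et al. 2024] over to finite structures.

The answer to the second question, theorem 21, can be read from the appropriateness function. With at most one recursive attribute at each species, the depth is $O(2^r)$, as in modal logic. With two at some species, each further quantifier buys a further exponential. Non-elementary growth in the *length* of formulas is familiar from other preservation theorems (see [Dawar et al. 2007] and [Rossman 2008]). Here it is the distance inspected that grows. I know of no earlier form of this classification, even over arbitrary interpretations.

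## 2. INVARIANT DESCRIPTIONS

I begin with the semantics of [King 1994], restricted to finite signatures.

**Definition 1.** A *finite signature* consists of

- a finite partial order $\langle\mathfrak T,\preceq\rangle$ of *types*, whose maximal members form the set $\mathfrak S$ of *species*,
- a finite nonempty set $\mathfrak A$ of *attributes*, and
- a partial function $\mathfrak F$ from $\mathfrak T\times\mathfrak A$ to $\mathfrak T$ such that, if $\mathfrak F(\tau,\alpha)$ is defined and $\tau\preceq\tau'$, then $\mathfrak F(\tau',\alpha)$ is defined and $\mathfrak F(\tau,\alpha)\preceq\mathfrak F(\tau',\alpha)$.

Fix such a signature, and let $a=|\mathfrak A|$. For species $\sigma$ and $\sigma'$, write $\sigma\xrightarrow{\alpha}\sigma'$ iff $\mathfrak F(\sigma,\alpha)$ is defined and $\mathfrak F(\sigma,\alpha)\preceq\sigma'$. These arrows form the *species graph*.

**Definition 2.** An *interpretation* consists of a set of *objects*, a species $S(u)$ for each object $u$, and a partial function $u\mapsto u\alpha$ on objects for each attribute $\alpha$, such that

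- $u\alpha$ is defined iff $\mathfrak F(S(u),\alpha)$ is defined, and
- if $u\alpha$ is defined then $S(u)\xrightarrow{\alpha}S(u\alpha)$.

*Until the closing remarks, all interpretations are finite, and 'equivalent' means equivalent in all finite interpretations.*

I call the objects $u\alpha$ the *values* of $u$. An interpretation $J$ *extends* $I$ iff it contains the objects of $I$ with their species and values unchanged. Each type lies below some species, so there is an interpretation $E$ with exactly one object of each species. To *send a value to $E$* is to replace it by the object of the same species in an added copy of $E$.

A *path* is a finite sequence $\pi$ of attributes, and $u\pi$ is the result, if any, of applying them in turn to $u$. The *distance* from $u$ to $w$ is the least length of a path $\pi$ with $u\pi=w$, or $\infty$ if there is none. Thus distance is directed.

**Definition 3.** A *path atom* is either

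- $y\pi\approx z\pi'$, true iff both sides are defined and equal, or
- $y\pi\sim\sigma$, true iff $y\pi$ is defined and has species $\sigma$.

A *path description* is a Boolean combination of path atoms in one variable. A combination is *positive* iff it uses only $\wedge$ and $\vee$. Two tuples of objects, possibly in different interpretations, *agree to depth $d$* iff they satisfy the same path atoms with paths of length at most $d$.

Path descriptions are essentially the descriptions of [King 1989]. The *morph* of an object records just which path atoms are true of it. Extending an interpretation changes no morph.

A *feature structure* is a finite deterministic automaton over $\mathfrak A$ whose states are labelled by types and reachable from a root. It is *true of* $u$ iff, whenever $\pi$ and $\pi'$ run from the root to one state with label $\tau$, the objects $u\pi$ and $u\pi'$ are defined and equal and $\tau\preceq S(u\pi)$. It is *resolved* iff its labels are species and its transitions follow arrows of the species graph.

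**Definition 4.** A *description* is a first-order formula $\varphi(x)$ built from atoms $y=z$, $S(y)=\sigma$ and $y\alpha=z$. Its *rank* is its greatest nesting of quantifiers. It

- is *invariant* iff it has the same truth value at any two objects with the same morph,
- is *persistent* iff it is true of $v$ whenever it is true of $u$ and each feature structure true of $u$ is true of $v$, and
- has *depth at most $d$* iff it has the same truth value at any two objects that agree to depth $d$.

The two objects may lie in different interpretations. Each persistent description is invariant.

For an object $u$, let $R_d(u)$ be the following resolved feature structure. Its root is $u$. Its states are the objects within distance $d$ from $u$, labelled by their species. Its transitions give the values of the objects at distance less than $d$. It has at most $(a+1)^d$ states and is true of $u$.

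If $R_d(u)$ is true of $v$, then each path atom true of $u$ with paths of length at most $d$ is true of $v$. Hence positive path descriptions are persistent.

**Lemma 5.** *Let $u$ be in $I$, and let $R_d(u)$ be true of $v$ in $J$. Then some interpretation $K$, whose objects are the states of $R_d(u)$ and, disjointly, the objects of $J$, is such that*

- *$K$ extends $J$,*
- *$u$ in $K$ agrees to depth $d$ with $u$ in $I$, and*
- *some map from $K$ to $J$ preserves species and attributes and takes $u$ to $v$.*

**Proof.** Put $h(u\pi)=v\pi$ for $|\pi|\le d$. As $R_d(u)$ is true of $v$, this is well defined and preserves species and transitions. For each state $q$ at distance exactly $d$, let $q\alpha$ in $K$ be $h(q)\alpha$. Paths of length at most $d$ from $u$ use none of these new values. Extend $h$ by the identity on $J$. ∎

**Proposition 6.** *A description $\varphi$ of depth at most $d$ is equivalent to a path description with paths of length at most $d$. If $\varphi$ is also persistent, it is equivalent to a finite disjunction of feature structures of the form $R_d(u)$.*

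**Proof.** Agreement to depth $d$ has finitely many classes, and each is defined by such a path description. This gives the first claim.

For the second, take the $R_d(u)$ with $\varphi$ true of $u$. They are finitely many up to isomorphism, and $\varphi$ implies their disjunction. Conversely, let one of them be true of $v$ in $J$, and form $K$ by lemma 5. Then $\varphi$ is true of $u$ in $K$. The map from $K$ to $J$ shows that each feature structure true of $u$ in $K$ is true of $v$. By persistence, $\varphi$ is true of $v$. ∎

## 3. PADDED INTERPRETATIONS

Proposition 6 reduces the first question to bounding the depth of an invariant description. The obstacle is that a distant object may point back towards the root, so that a quantifier finds it at once. I therefore add unreachable objects that point back in the same ways. No finite interpretation contains every small configuration over itself, so I add the configurations in layers, one for each quantifier. Saturation by stages also appears in [Rossman 2008], and games for feature theories in [Backofen and Treinen 1994].

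I use one half of the Ehrenfeucht–Fraïssé theorem (see [Libkin 2004]). Start with a tuple in each of two structures. In each round, Spoiler lengthens one tuple by an object and Duplicator lengthens the other. If Duplicator can ensure that the tuples satisfy the same atoms after $r$ rounds, then the initial tuples satisfy the same formulas of rank at most $r$.

Put $a_0=a$, $d_0=1$, and

$$k_s=(a_s+1)^{d_s},\qquad a_{s+1}=a_s+k_s,\qquad d_{s+1}=d_s+k_s+1.$$

Fix a rank $r$.

**Definition 7.** A *$k$-pattern* over an interpretation is an extension of it by new objects numbered $1,\dots,n$, where $1\le n\le k$. The *padding* $I^*$ of $I$ is $I_0$, where

- $I_r$ is the disjoint union of $I$ and $E$, and
- for $t<r$, $I_t$ extends $I_{t+1}$ by $(r+2)k_r$ disjoint copies of the new objects of each $k_t$-pattern over $I_{t+1}$.

Each copy added in forming $I_t$ is a *block* of *level* $t$, and its objects have level $t$. The objects of $I_r$ have level $r$.

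The padding is finite and extends $I$. Each value of an object in a block lies in the same block or at a strictly higher level.

For $t<r$ and $1\le i\le k_t$, let $\beta_{t,i}$ map each object of level $t$ to object number $i$ of its block, if there is one. Let it be undefined elsewhere. Let $\mathfrak A_s$ consist of the attributes and the $\beta_{t,i}$ with $t<s$, so that $|\mathfrak A_s|=a_s$.

**Definition 8.** Tuples $\bar u$ in $I^*$ and $\bar v$ in $J^*$ *$s$-match* iff they satisfy the same path atoms with paths over $\mathfrak A_s$ of length at most $d_s$.

**Lemma 9.** *Let $s<r$, and let $\bar u$ and $\bar v$ have length at most $r+1$ and $(s+1)$-match. Then for each $u$ in $I^*$ there is a $v$ in $J^*$ such that $\bar uu$ and $\bar vv$ $s$-match.*

**Proof.** Let $B_j$ be the set of objects $u_i\pi$, where $u_i$ is in $\bar u$ and $\pi$ is a path over $\mathfrak A_{s+1}$ of length at most $j$. The map $g(u_i\pi)=v_i\pi$ on $B_{d_{s+1}}$ is well defined and injective, and preserves species. For $j<d_{s+1}$, it commutes at each object of $B_j$ with each member of $\mathfrak A_{s+1}$, definedness included. Since $\beta_{t,1}$ is defined exactly at level $t$, it also preserves there the property of having level greater than $t$, for each $t\le s$.

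*Finding a gap.* Let $N$ be the set of objects $u\pi$, where $\pi$ is a path over $\mathfrak A_s$ of length at most $d_s$. Then $|N|\le k_s$. So $N$ misses one of the $k_s+1$ disjoint sets $B_{j+1}\setminus B_j$ with $d_s\le j<d_{s+1}$. Fix such a $j$, and put $B=B_j$ and $Z=N\setminus B$. Then $Z$ misses $B_{j+1}$. A block of level at most $s$ that meets $B$ lies wholly in $B_{j+1}$. Therefore

(1) no block of level at most $s$ meets both $Z$ and $B$.

Call each block of level $t<s$ that meets $Z$ a *piece of grade $t$*. Call the set of objects of $Z$ of level at least $s$, if nonempty, the *piece of grade $s$*. The pieces cover $Z$, and are disjoint from each other and from $B$. There are at most $k_s$ of them, and one of grade $t$ has at most $k_t$ objects. Moreover,

(2) if $y$ is in a piece of grade $t$, then each value of $y$ in $B$ has level greater than $t$, and each other piece containing a value of $y$ has grade greater than $t$.

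For $t<s$, this holds because the piece is a block. For $t=s$, a value of $y$ has level at least $s$, and so lies in no other piece. If it had level exactly $s$ and lay in $B$, it would share a block with $y$, contrary to (1).

*Copying the pieces.* Put $f=g$ on $B$, and extend $f$ to the pieces in order of decreasing grade. Given a piece $P$ of grade $t$, form a pattern over $J_{t+1}$ whose new objects copy those of $P$ with their species. If $t<s$, keep the numbering of $P$. For $y\in P$ with $y\alpha$ defined, let the $\alpha$-value of the copy of $y$ be

- the copy of $y\alpha$, if $y\alpha\in P$,
- $f(y\alpha)$, if $y\alpha$ is in $B$ or another piece, and
- the object of $E$ with the species of $y\alpha$, otherwise.

By (2), the object in the second case is already defined and lies in $J_{t+1}$. So this is a $k_t$-pattern, and $(r+2)k_r$ blocks of level $t$ copy it. Since $|B|\le(r+1)k_r$ and fewer than $k_r$ pieces have been placed, one of these blocks misses the range of $f$ so far. Let $f$ map $P$ onto that block. The resulting $f$ is injective and preserves species.

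*Checking the match.* Let $y$ be reached from $\bar uu$ by a path over $\mathfrak A_s$ of length less than $d_s$, and let $\gamma\in\mathfrak A_s$. Then $y$ lies in $B\cup Z$, as does $y\gamma$ if defined. I claim that $y\gamma$ is defined iff $f(y)\gamma$ is, and that then $f(y\gamma)=f(y)\gamma$.

If $y\in B$, then $y\gamma$, if defined, is in $B_{j+1}$, hence not in $Z$, hence in $B$. So the claim follows from that for $g$. If $y\in Z$ and $\gamma$ is an attribute, the claim holds by construction. Suppose that $y\in Z$ and $\gamma=\beta_{t,i}$ with $t<s$. If the piece of $y$ has grade less than $s$, then $f$ maps it onto a block with the same level and numbering. If it has grade $s$, then both sides are undefined. This proves the claim.

By induction on length, $f$ commutes with all paths over $\mathfrak A_s$ of length at most $d_s$ from $\bar uu$. So $v=f(u)$ is as required. ∎

**Proposition 10.** *If $\bar u$ in $I$ and $\bar v$ in $J$ have length at most two and agree to depth $d_r$, then $\bar u$ in $I^*$ and $\bar v$ in $J^*$ satisfy the same formulas of rank at most $r$.*

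**Proof.** No $\beta_{t,i}$ is defined on $I$ or $J$, so the tuples $r$-match. Lemma 9 and its mirror image let Duplicator reach a $0$-match after $r$ rounds. Since $d_0=1$, tuples that $0$-match satisfy the same atoms. ∎

Let $\mathrm{tow}(0)=1$ and $\mathrm{tow}(n+1)=2^{\mathrm{tow}(n)}$.

**Theorem 11.** *Over the finite interpretations of a finite signature, a description is*

- *invariant iff it is equivalent to a path description, and*
- *persistent iff it is equivalent to a finite, possibly empty, disjunction of resolved feature structures.*

*An invariant description of rank $r$ has depth at most $d_r\le\mathrm{tow}(r+c)$, where $c$ depends only on the number of attributes.*

**Proof.** An invariant description has the same truth value at $u$ in $I$ and in $I^*$. So its depth is at most $d_r$ by proposition 10, and proposition 6 applies. The converse implications are immediate.

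For the bound, put $m_s=a_s+d_s+1\ge3$. Then $m_{s+1}=m_s+2k_s+1\le3m_s^{m_s}\le2^{m_s^2}$, and so $m_{s+1}^3\le2^{m_s^3}$. Choose $c$ with $(a+2)^3\le\mathrm{tow}(c)$. ∎

The same argument applies to operations on partial functions. Consider sets carrying a fixed finite nonempty family of partial functions. A formula $\varphi(x,y)$ is *forward* iff it holds of $u,v$ exactly when $v$ is reachable from $u$ and it holds of $u,v$ in the substructure reachable from $u$. The *antidomain* of a function is the identity on the complement of its domain. The *preferential union* of two functions follows the first where that is defined, and the second elsewhere. [Bogaerts et al. 2024] proves the counterpart of the next result over arbitrary structures.

**Corollary 12.** *If a first-order formula $\varphi(x,y)$ is forward and defines a partial function on all finite structures of this kind, then on those structures it is equivalent to a term built by composition, intersection, antidomain and preferential union.*

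**Proof.** The structures are the interpretations of a signature whose species record which functions are defined at an object. Extensions do not affect $\varphi$. So, by proposition 10, there is a $d$ such that $\varphi$ has the same truth value on pairs that agree to depth $d$.

Let $\varphi(u,v)$ hold. At most $k=(a+1)^d$ objects lie within distance $d$ from $v$. So for some $j$ with $d\le j\le d+k$, none of them is at distance exactly $j$ from $u$. Send to $E$ all values of the objects at distance $j$ from $u$. The pair is unchanged to depth $d$, so $\varphi(u,v)$ still holds and $v$ is still reachable from $u$. Thus $v=u\pi$ for some $\pi$ with $|\pi|\le d+k$.

For each such $\pi$, '$x\pi$ is defined and $\varphi(x,x\pi)$' is invariant, and so is equivalent to a path description. The identity restricted to any path description is a term, as follows. The antidomain of a function followed by that function is empty, and the antidomain of the empty function is the identity. The atom $x\pi\approx x\pi'$ is the double antidomain of $\pi\cap\pi'$, and species atoms are Boolean combinations of such atoms. Negation is antidomain, and conjunction is intersection.

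Follow each of these restricted identities by its $\pi$, and take the preferential union. ∎

## 4. LINEAR SIGNATURES

The bound in theorem 11 ignores appropriateness, and for many signatures it is far too large. What matters is how many attributes can lead from a species back to itself.

**Definition 13.** An attribute $\alpha$ is *recursive at* $\sigma$ iff some closed walk from $\sigma$ in the species graph begins with an $\alpha$-arrow. The signature is

- *flat* iff no species has a recursive attribute,
- *linear* iff some species has one and none has two, and
- *branching* iff some species has at least two.

$D(r)$ is the least $d$ such that each invariant description of rank at most $r$ has depth at most $d$.

For example, a signature for lists of atoms is linear. A signature for lists whose members may be of any type is branching, since both FIRST and REST are recursive.

List the strongly connected components of the species graph as $C_1,\dots,C_h$, so that no arrow leads to an earlier component. The next proof uses spare copies and a halving strategy, in the manner of [Otto 2004], one component at a time.

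**Lemma 14.** *Let the signature be linear, let $\varphi$ be invariant and of rank at most $r$, and put $n=2^{r+1}$. Let $K$ and $L$ be interpretations that differ only in the values of one object $w$, where $S(w)\in C_1\cup\dots\cup C_i$. If the distance from $u$ to $w$ exceeds $3ni$, then $\varphi$ has the same truth value at $u$ in $K$ and in $L$.*

**Proof.** I use induction on $i$. The case $i=0$ is vacuous, and I may assume that $S(w)\in C_i$.

*Clearing the earlier components.* Let $W$ be the set of objects that have species in an earlier component and lie at distance greater than $3n(i-1)$ from $u$. It is the same in $K$ and $L$, since no path of length at most $3n(i-1)$ from $u$ meets $w$. Add a copy of $E$ to both interpretations, and send to it all values of the objects of $W$, one object at a time. This shortens no distance from $u$ to an original object. So, by invariance and the induction hypothesis, neither truth value changes. Call the results $K$ and $L$ again.

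Let *layer $j$* be the set of objects whose distance to $w$ is $j$. It too is the same in $K$ and $L$. Let $y$ be in a layer $j\le3n$. A shortest path from $y$ to $w$ avoids $E$, so $y\notin W$ and the path was present originally. Hence $y$ was originally at distance greater than $3n(i-1)$ from $u$. So $y\ne u$, and $S(y)$ is in no earlier component. Since $y$ reaches $w$, it follows that $S(y)\in C_i$.

By linearity, an object in layer $j$, where $1\le j\le3n$, has one value in layer $j-1$ and no other value in layers $0,\dots,3n$. Likewise, $w$ has at most one value in those layers in $K$, and at most one in $L$. So for some $b\in\{0,n,2n\}$, layers $b+1,\dots,b+n$ contain no value of $w$ in either interpretation. Let $T$ be the union of layers $0,\dots,b+n$.

*Adding a spare copy.* Extend $K$ to $K^+$ by a copy $y'$ of each $y\in T$. Give $y'$ the values that $y$ has in $L$, replacing each value in $T$ by its copy. Extend $L$ to $L^+$ in the same way, using the values in $K$.

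For $b\le m<b+n$, let $f_m$ be the bijection from $K^+$ to $L^+$ that exchanges layers $0,\dots,m$ with their copies and fixes all else. It preserves species and fixes $u$. It commutes with the attributes at every object outside layer $m+1$ and its copy, for the following reasons.

- An object in layers $0,\dots,m$ has all its values in those layers or outside $T$, in both $K$ and $L$. Commutation at it and its copy follows from the definition of the copies.
- An object in layers $m+2,\dots,b+n$ has the same values in $K$ and $L$. The map $f_m$ fixes it, its copy and their values.
- An object of $K$ outside $T$ has the same values in $K$ and $L$. They lie outside $T$ or in layer $b+n$, so $f_m$ fixes them.

*The game.* Duplicator maintains an interval of indices $m$ whose maps $f_m$ all send the objects played in $K^+$ to those played in $L^+$. It initially has $2^{r+1}$ members. A move in layer $j$ of $T$, or in its copy, splits the interval into the $m<j$ and the $m\ge j$. She keeps the larger part and answers by its maps. Other moves need no split.

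After $r$ rounds, two indices $m$ and $m+1$ remain. Since $f_m$ and $f_{m+1}$ differ throughout layer $m+1$ and its copy, nothing was played there. So $f_m$ shows that the final tuples satisfy the same atoms. Thus $\varphi$ has the same truth value at $u$ in $K^+$ and $L^+$, and by invariance in $K$ and $L$. ∎

**Proposition 15.** *If the signature is linear then $D(r)\le6h\cdot2^r+1$.*

**Proof.** Let $\varphi$ be invariant and of rank at most $r$. Let $u$ in $I$ and $v$ in $J$ agree to depth $d=6h\cdot2^r+1$. Unite disjoint copies of $I$ and $J$, identifying $u\pi$ with $v\pi$ for $|\pi|\le d$. The two interpretations can prescribe different values only for the shared objects at distance exactly $d$ from $u$.

Giving all those objects their values from $I$ yields an extension of $I$. Giving them their values from $J$ yields an extension of $J$. Pass from the first to the second one object at a time. These objects stay at distance $d$ throughout, so by lemma 14 no step changes the truth value of $\varphi$. ∎

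**Proposition 16.** *If the signature is not flat then, for each $r$, some persistent description of rank at most $r$ has depth at least $2^r-|\mathfrak S|$.*

**Proof.** Assume that $2^r>|\mathfrak S|$. Repeat a cycle of the species graph to get a closed walk whose path $\pi$ has $2^r-|\mathfrak S|<|\pi|\le2^r$. Repeated halving expresses $x\pi\approx x$ with rank at most $r$.

This atom is true of the first object $u$ in a cycle of $|\pi|$ distinct objects that follows the walk and has its other values in $E$. For $d<|\pi|$, apply lemma 5 to this interpretation $I$, with $J=I$ and $v=u$. In $K$, the path $\pi$ from $u$ enters $J$ and never returns. So the atom does not have depth at most $d$. ∎

## 5. BRANCHING SIGNATURES

Lemma 14 fails once recursion can branch. To show this, I use short rulers to measure exponentially longer ones, a device that goes back to [Stockmeyer 1974] and, for pairing functions, [Ferrante and Rackoff 1979]. The additional task here is to keep unreachable objects from affecting the result. So each node of a tree will carry a ruler that logs a route to it from the root.

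I first work with sets that carry eleven partial functions,

$$\mathsf{next},\ \mathsf{tree},\ \mathsf{log},\ \mathsf{val},\ \mathsf{up},\ \mathsf d_1,\ \mathsf d_2,\ \mathsf{tag},\ \mathsf a_0,\ \mathsf a_1,\ \mathsf a_2,$$

and write paths over them with dots. All formulas below have a suppressed parameter $x$. Call $x$ *proper* iff $x.\mathsf a_i\approx x.\mathsf a_j$ fails whenever $i\ne j$. Put

$$\begin{aligned}
\mathrm{tag}_i(y)&:=y.\mathsf{tag}\approx x.\mathsf a_i&&(i=0,1,2),\\
\mathrm{child}_i(y,y')&:=y.\mathsf d_i\approx y'\wedge y'.\mathsf{up}\approx y\wedge\mathrm{tag}_i(y')&&(i=1,2),\\
\mathrm{fork}(y)&:=\mathrm{child}_1(y,y.\mathsf d_1)\wedge\mathrm{child}_2(y,y.\mathsf d_2)\\
&\qquad\wedge\ y.\mathsf d_1.\mathsf{next}\approx y.\mathsf d_2\wedge y.\mathsf d_2.\mathsf{next}\approx y.\mathsf{next}.\mathsf d_1.
\end{aligned}$$

**Definition 17.** The formulas $\mathrm{ruler}_k$ and $\mathrm{on}_k$ are given by

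$$\begin{aligned}
\mathrm{ruler}_0(z)&:=z.\mathsf{next}^3\approx z\wedge\textstyle\bigwedge_{i<3}\mathrm{tag}_i(z.\mathsf{next}^i),\\
\mathrm{on}_0(z,y)&:=\textstyle\bigvee_{i<3}y\approx z.\mathsf{next}^i,\\[4pt]
\mathrm{node}_k(z,y)&:=y.\mathsf{log}.\mathsf{val}\approx z.\mathsf{tree}\wedge\mathrm{ruler}_k(y.\mathsf{log})\\
&\quad\wedge\exists c\,\big(\mathrm{on}_k(y.\mathsf{log},c)\wedge c.\mathsf{val}\approx y\big)\\
&\quad\wedge\forall c\,\big(\mathrm{on}_k(y.\mathsf{log},c)\to c.\mathsf{next}\approx y.\mathsf{log}\vee\textstyle\bigvee_i\mathrm{child}_i(c.\mathsf{val},c.\mathsf{next}.\mathsf{val})\big),\\
\mathrm{leaf}_k(y)&:=\exists c\,\big(\mathrm{on}_k(y.\mathsf{log},c)\wedge c.\mathsf{next}\approx y.\mathsf{log}\wedge c.\mathsf{val}\approx y\big),\\[4pt]
\mathrm{on}_{k+1}(z,y)&:=\mathrm{node}_k(z,y)\wedge\mathrm{leaf}_k(y),\\
\mathrm{ruler}_{k+1}(z)&:=\mathrm{tag}_0(z.\mathsf{tree})\wedge z.\mathsf{tree}.\mathsf{next}\approx z.\mathsf{tree}\\
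&\quad\wedge\exists y\,\big(y\approx z.\mathsf{tree}\wedge\mathrm{node}_k(z,y)\big)\wedge\exists y\,\big(y\approx z\wedge\mathrm{on}_{k+1}(z,y)\big)\\
&\quad\wedge\forall y\,\big(\mathrm{node}_k(z,y)\wedge\neg\mathrm{leaf}_k(y)\to\mathrm{fork}(y)\wedge\textstyle\bigwedge_i\mathrm{node}_k(z,y.\mathsf d_i)\big).
\end{aligned}$$

Terms are substituted directly into path atoms, with bound variables renamed as needed. Put $n_0=3$ and $n_{k+1}=2^{n_k-1}$. By induction, $n_k\ge\mathrm{tow}(k)+2$.

**Lemma 18.** *For each $k$ there is a positive combination $\theta_k(x,z)$ of path atoms such that, in every structure and for every proper $x$,*

- *$\mathrm{ruler}_k(z)$ holds iff $\theta_k(x,z)$ does, and*
- *if $\mathrm{ruler}_k(z)$ holds, then $z$ lies on a $\mathsf{next}$-cycle of exactly $n_k$ objects, and $\mathrm{on}_k(z,y)$ holds of exactly the objects $y$ on this cycle.*

**Proof.** Since $x$ is proper, no object has two tags. This gives the case $k=0$. Assume the lemma for $k$, and put $n=n_k$. Suppose that $t=z.\mathsf{tree}$ has tag $0$, as $\mathrm{ruler}_{k+1}(z)$ requires.

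Say that $y$ has *address* $w\in\{1,2\}^*$ iff a chain of child steps with indices $w$ leads from $t$ to $y$. Then $y=t.\mathsf d_w$, where $\mathsf d_w$ is the corresponding path. An object has at most one address, because the address can be recovered by following $\mathsf{up}$ and reading tags until tag $0$ first appears.

By the induction hypothesis, $\mathrm{node}_k(z,y)$ says the following. The object $c_0=y.\mathsf{log}$ is a ruler, with cycle $c_0,\dots,c_{n-1}$. The objects $c_0.\mathsf{val},\dots,c_{n-1}.\mathsf{val}$ form a chain of child steps from $t$, and $y$ is one of them. Since $c_i=y.\mathsf{log}.\mathsf{next}^i$, this is a positive combination of path atoms. It implies that $y$ has an address of length less than $n$. By uniqueness of addresses, such a $y$ satisfies $\mathrm{leaf}_k$ iff its address has length $n-1$.

It follows that $\mathrm{ruler}_{k+1}(z)$ holds iff

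1. $t$ has tag $0$ and $t.\mathsf{next}=t$,
2. $\mathrm{node}_k(z,t.\mathsf d_w)$ holds whenever $|w|<n$,
3. $\mathrm{fork}(t.\mathsf d_w)$ holds whenever $|w|<n-1$, and
4. $z=t.\mathsf d_w$ for some $w$ of length $n-1$.

From left to right, induction on $|w|$ using the universal conjunct shows that $t.\mathsf d_w$ is a node with address $w$, and forks if $|w|<n-1$. Item 4 holds because $z$ is both a node and a leaf. From right to left, item 3 gives each $t.\mathsf d_w$ with $|w|<n$ the address $w$. So $z$ is a leaf, and each node that is not a leaf is some $t.\mathsf d_w$ with $|w|<n-1$. Every conjunct follows.

Items 1–4 are positive, and supply $\theta_{k+1}$. When they hold, $\mathrm{on}_{k+1}(z,y)$ picks out the $2^{n-1}$ distinct objects with addresses of length $n-1$. By induction on the length, item 1 and the fork equations make $\mathsf{next}$ cycle through the addresses of each length in lexicographic order. ∎

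**Lemma 19.** *For each $k$, some finite structure has an object $x$ such that $x.\mathsf a_0$, $x.\mathsf a_1$ and $x.\mathsf a_2$ are defined and distinct and $\mathrm{ruler}_k(x)$ holds.*

**Proof.** Start with a parameter that has three distinct values under the $\mathsf a_i$. I build rulers on whose own cycles $\mathsf{val}$ is undefined. For order $0$, take a suitably tagged cycle of three objects.

For order $k+1$, take a new complete binary tree with $n_k$ levels. Define $\mathsf d_1$, $\mathsf d_2$, $\mathsf{up}$, $\mathsf{tag}$ and $\mathsf{next}$ as items 1 and 3 require. Let $z$ be a leaf, and let $z.\mathsf{tree}$ be the root. For each tree object $y$, let $y.\mathsf{log}$ be a new ruler of order $k$, and let $\mathsf{val}$ on its cycle list a branch through $y$. Since $\theta_k$ is positive, adding objects and values spoils no ruler. So items 1–4 hold.

Finally, give the outermost $z$ the same $\mathsf a_i$-values as the parameter. The parameter occurs only in the terms $x.\mathsf a_i$, so $z$ can replace it. ∎

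**Proposition 20.** *If the signature is branching then there is a $c$ such that, for each $r\ge c$, some persistent description of rank at most $r$ has depth at least $\mathrm{tow}(r-c)$.*

**Proof.** Take two closed walks from one species $\sigma$ whose paths $p$ and $q$ begin with different attributes. Read the eleven function names as eleven distinct words of length four over $\{p,q\}$. Put

$$\varphi_k(x):=\mathrm{ruler}_k(x)\vee\bigvee_{i<j}x.\mathsf a_i\approx x.\mathsf a_j.$$

By lemma 18, replacing $\mathrm{ruler}_k(x)$ by $\theta_k(x,x)$ gives an equivalent positive path description. So $\varphi_k$ is persistent.

*Rank.* First count path atoms as having rank $0$. By induction, $\mathrm{on}_k$ has rank at most $k$, while $\mathrm{ruler}_k$, $\mathrm{node}_k$ and $\mathrm{leaf}_k$ have rank at most $k+1$. In $\mathrm{ruler}_k(z)$ and $\mathrm{on}_k(z,y)$, each term beginning with $z$ has at most three function names. The recursion substitutes a term with at most two names for $z$, and only a variable for the second argument of $\mathrm{on}_k$. So no term ever has more than five names. Writing out the path atoms therefore gives $\varphi_k$ rank at most $k+c_0$, where $c_0$ depends only on the signature.

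*A model.* For each object $y$ of the structure in lemma 19, build a binary tree of objects of species $\sigma$, indexed by the words over $\{p,q\}$ of length at most three and rooted at $y$. Join parents to children by new chains that follow the two walks. From the last level, add further such chains, so that each word of length four leads from $y$ to the value at $y$ of the function it names. If there is no such value, let it lead to $y$. Put all remaining values in $E$.

This is an interpretation $I$ in which the eleven functions extend those of lemma 19. So it has a proper object $u$ that satisfies $\mathrm{ruler}_k(u)$.

*Depth.* Let $\varphi_k$ have depth at most $d$, and apply lemma 5 with $J=I$ and $v=u$. Then $\varphi_k$ is true of $u$ in $K$. Since $K$ maps to $I$, this $u$ is proper. So it lies on a $\mathsf{next}$-cycle of $n_k$ objects. None of them is in $J$, because no path leads from $J$ back to $u$. Hence

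$$(a+1)^d\ge n_k\ge\mathrm{tow}(k).$$

For all large $k$, this gives $d\ge\mathrm{tow}(k-2)$. Take $k=r-c_0$. ∎

## 6. A CLASSIFICATION OF SIGNATURES

The upper and lower bounds now meet for each kind of signature.

**Theorem 21.** *For each finite signature, over its finite interpretations,*

- *if the signature is flat then $D(r)\le|\mathfrak S|$,*
- *if it is linear then $2^r-|\mathfrak S|\le D(r)\le6|\mathfrak S|\cdot2^r+1$, and*
- *if it is branching then $\mathrm{tow}(r-c)\le D(r)\le\mathrm{tow}(r+c)$ for all $r\ge c$, where $c$ depends only on the signature.*

*The same bounds hold if only persistent descriptions are counted.*

**Proof.** A flat signature has an acyclic species graph. So no path of length $|\mathfrak S|$ is defined at any object, and agreement to that depth determines the morph. The linear case follows from propositions 15 and 16, and the branching case from theorem 11 and proposition 20. ∎

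Theorems 11 and 21 also hold if infinite interpretations are admitted throughout. The proof of theorem 11 never needs the interpretations to be finite. Each object $u$ agrees to depth $d$ with an object in an interpretation of at most $(a+1)^d+|\mathfrak S|$ objects, obtained by putting the missing values of $R_d(u)$ in $E$. So a path description has the same depth in both settings, and the upper bounds transfer. The descriptions used for the lower bounds are equivalent to positive path descriptions in every interpretation, so those bounds transfer too.

These small interpretations also make the translation effective, since it suffices to evaluate the description in each of them with $d=d_r$. A description known to be persistent can therefore be compiled into a disjunction of resolved feature structures, the kind of data on which the Troll system discussed in [King 1994] works. An inspection of the species graph tells in advance how deep those feature structures may have to be.
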